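# Horizon-Free Guarantees for Affine Policies in Robust Continuous-Time Linear Programming with Noisy Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust continuous-time linear programs with bounded time-dependent matrices and a separable kernel of order $d$, in which an interval disturbance accumulates in the state. The planner observes either the disturbance itself or finitely many noisy linear measurements of the state. Suppose that a uniformly bounded nonanticipative policy, however nonlinear, is feasible and guarantees an objective value $v$. We prove that a policy affine in the observations is feasible and guarantees $v$ once the intervals for the disturbance and the measurement errors are shortened by a factor $O(d^2\log 2d)$. When the disturbance is observed, a factor $O(d^{3/2})$ suffices. These factors do not depend on the horizon, the coefficients, or the numbers of variables, constraints, disturbances and measurements. The same bounds hold for multistage linear programs with $d$ state variables and additive box uncertainty. A factor of at least $d$ is necessary.

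**Keywords:** adjustable robust counterpart; affine policies; continuous-time linear programming problems; partial observation; time-dependent matrices

**MSC:** 90C05; 90C17; 93B52

## 1. Introduction

Continuous-time linear programming began with the bottleneck problems of Bellman [1]. Tyndall [2] developed its duality theory for constant matrices, and Levinson [3] treated time-dependent matrices. Wu [4] allowed the time-dependent data to vary pointwise in intervals, reduced the robust counterpart to a conventional problem, and solved it by discretization. The solution in [4] is a plan fixed at time zero. This loses nothing there, because one realization of the data is worst for every plan, as in the model of Soyster [5].

The situation changes when an uncertain inflow accumulates in a stock that is bounded on both sides. The uncertainty that a fixed plan can tolerate may then decay like $1/T$, so the plan must react to observations. Robust fluid networks were studied by Bertsimas et al. [6], and Ben-Gigi et al. [7] recently introduced adaptive decisions into them. The standard tractable restriction is to affine policies, proposed by Ben-Tal et al. [8] and extended to partial observation by Ben-Tal et al. [9].

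The question is how much this restriction costs. Bertsimas et al. [10] proved that affine policies are optimal for a class of one-dimensional problems, and that this fails for natural extensions. Stoorvogel [11] showed that nonlinear controllers can be strictly better in peak-to-peak control. For two-stage covering problems with $m$ uncertain parameters, Bertsimas and Goyal [12] obtained the factor $O(\sqrt m)$. Thomä et al. [13] obtained that factor for piecewise affine policies in multistage covering problems. There $m$ counts the uncertain parameters of all stages, so the bound diverges when time is refined. Bertsimas et al. [14] gave geometric bounds for piecewise constant policies. These multistage results assume that the uncertainty is observed.

In this paper, we bound the loss by a polynomial in the state dimension alone. The constraints are arbitrary linear inequalities, with no sign or symmetry condition, and the state may be measured only in part and with error. The loss is the factor by which the uncertainty set must be shrunk to retain the same objective value. We assume a separable kernel, additive box disturbances and uniformly bounded policies. We know of no earlier bound of this generality that is independent of the horizon.

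Several ideas are borrowed. Lemma 1 is a time-varying form of the peak-gain inequality of Boyd and Doyle [15], and its proof adapts the Hankel trace argument found in Glover et al. [16]. Lemma 2 rests on the principle that an $H_\infty$ controller needs no more states than the plant [17]. Least favorable Gaussian priors are used to prove near-optimality of linear estimates in [18]. The main difficulty here is that a Gaussian disturbance leaves every box over a long horizon, and clipping it discloses information that was meant to stay hidden. Lemmas 3 and 4 resolve this by a stopped random walk, in the spirit of Lovett and Meka [19].

In Section 2, we formulate the problem. In Section 3, we discretize it. In Section 4, we prove the bound for multistage problems (Theorem 1). In Section 5, we pass to continuous time (Theorem 2). In Section 6, we give a computational procedure and an example that provides the lower bound.

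## 2. Robust Continuous-Time Linear Programming Problems

Let $a,B,c,C,G,H$ be bounded measurable functions on $[0,T]$, with sizes $q\times1$, $p\times q$, $p\times 1$, $p\times d$, $d\times q$ and $d\times m$, where $d\ge1$. We consider

$$
\begin{aligned}
\text{(RCLP)}\qquad \max\quad&\int_0^T a(t)^\top z(t)\,dt\\
\text{subject to}\quad& B(t)z(t)\le c(t)+C(t)x(t),\qquad z(t)\ge0\quad\text{a.e.},\\
&x(t)=\int_0^t\big(G(s)z(s)+H(s)\xi(s)\big)\,ds .
\end{aligned}
$$

The disturbance $\xi$ is measurable. For $\xi=0$, this is the problem of [4] with the separable kernel $K(t,s)=C(t)G(s)$. Constant kernels have this form with $d=p$. A state equation with a drift term $A(t)x$ reduces to this form through its fundamental matrix.

**Remark 1.** The pointwise interval uncertainty of [4] in $a,B,c,K$ is included. Since $z\ge0$, the worst case for every plan is the upper endpoint of $B$ together with the lower endpoints of $a,c,K$. We take these endpoints as the data, so separability is required of the lower endpoint of $K$. These intervals are never shortened below.

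We consider two information structures.

- **(F)** The planner observes $\xi$ as it occurs.
- **(M)** At times $0\le t_1\le\dots\le t_L<T$, the planner reads $w_l^\top x(t_l)+\delta_l\xi'_l$. The vectors $w_l$ and the numbers $\delta_l\ge0$ are given, and $\xi'_l$ is an unknown error.

The planner can subtract the effect of past decisions. Therefore, as in [9], we may take the readings in (M) to be

$$
w_l^\top\int_0^{t_l}H\xi\,ds+\delta_l\xi'_l .
$$

A *scenario of radius $\rho>0$* is a pair $(\xi,\xi')$ whose components are bounded in absolute value by $\rho$. In case (F), $\xi'$ is absent.

**Definition 1.** A *policy* assigns a plan $z$ to each scenario of radius $\rho$, subject to two conditions.

- The plans are uniformly bounded in $L^\infty$.
- Two scenarios with the same observations on $[0,t)$ receive plans that agree a.e. on $[0,t]$.

The policy *guarantees $v$ at radius $\rho$* if, in every such scenario, its plan is feasible and has objective value at least $v$. It is *affine* if $z=z^0+\Lambda(\xi,\xi')$ for a bounded linear operator $\Lambda$.

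In case (M), an affine policy is a fixed plan plus a time-dependent linear combination of the past readings. Uniform boundedness is automatic under the conditions on $B$ in [4], by Gronwall's inequality.

Adaptation matters even for $d=1$. Let $x'=z+\xi$, with $0\le z\le2$ and $|x(t)-t|\le1$. A fixed plan tolerates radius at most $1/T$, whereas $z=1-\xi$ tolerates radius $1$.

## 3. Discretization

A *multistage problem of dimension $d$* has stages $k=1,\dots,N$, scalar disturbances $\xi_k$, states $x_k\in\mathbb R^d$, and decisions $u_k$ of any finite dimension:

$$
\text{(P)}\qquad x_1=e_1\xi_1,\qquad x_{k+1}=\Phi_kx_k+G_ku_k+e_{k+1}\xi_{k+1},\qquad y_k=b_k+C_kx_k+D_ku_k\ge0 .
$$

Vector disturbances are represented by consecutive stages without decisions. A bound on a linear objective requires one additional state.

Let $s_k$ be the state produced by $\xi$ when $u=0$. Before choosing $u_k$, the planner observes the vector $o_k=O_ks_k+h_k\xi_k$. *Full observation* means $o_k=\xi_k$. We write

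$$
y=b+Pu+S\xi,\qquad \mathcal N_k=\{\xi\in\mathbb R^N:o_1=\dots=o_k=0\}.
$$

A *policy* is a map $\xi\mapsto u$ such that $u_k(\xi)=u_k(\tilde\xi)$ whenever $\xi-\tilde\xi\in\mathcal N_k$. It is *feasible at radius $\rho$* if $y\ge0$ on $[-\rho,\rho]^N$. We put

$$
\mathcal L=\{PU+S:\ U\text{ is a linear policy}\}.
$$

This is an affine space of matrices that are lower triangular with respect to the stages. The index $i$ denotes a single row of $y$, and $i\in k$ means that it belongs to stage $k$.

To discretize (RCLP), take nested partitions of $[0,T]$ that contain the reading times and whose mesh tends to zero. In the $n$th partition, cell $j$ has length $\Delta_j$, and a bar denotes an average over that cell. For cell values $u_j$ and $\xi_j$, put

$$
\hat x_j=\sum_{r<j}\Delta_r\bar G_ru_r+\sum_{r\le j}\Delta_r\bar H_r\xi_r .
$$

Given a bound $Z$ and tolerances $\epsilon_{n,j},\epsilon_n$, we consider

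$$
(\mathrm P_n)\qquad 0\le u_j\le Z,\qquad \bar B_ju_j\le\bar c_j+\bar C_j\hat x_j+\epsilon_{n,j}\mathbf 1,\qquad \sum_j\Delta_j\bar a_j^\top u_j\ge v-\epsilon_n .
$$

For each cell, list first the readings at its left endpoint, each with its own error. Next list the $m$ disturbance components of the cell, and then its decision. This makes $(\mathrm P_n)$ a multistage problem of dimension $d+1$. It has full observation in case (F).

**Proposition 1.** *Suppose that a policy bounded by $Z$ guarantees $v$ at radius $\rho$. Then there are tolerances with $\epsilon_n+\sum_j\Delta_j\epsilon_{n,j}\to0$ for which every $(\mathrm P_n)$ has a feasible policy at radius $\rho$.*

**Proof.** The cell averages of the data converge to the data in $L^1$. If $u_j$ and $\xi_j$ are the averages of $z$ and $\xi$, then the integral of $G(z-u_j)$ over cell $j$ equals that of $(G-\bar G_j)z$, and likewise for $H$. Hence

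$$
\max_j\ \sup_{t\in\text{cell }j}|x(t)-\hat x_j|\to0,\quad\text{uniformly for }0\le z\le Z,\ \|\xi\|_\infty\le\rho. \tag{1}
$$

Apply the given policy to disturbances that are constant on cells, and let $u_j$ be the average of its plan. For these disturbances the discrete readings are the actual readings, so $u$ is a policy for $(\mathrm P_n)$.

Now average the constraints over cell $j$. The error is at most a constant times the sum of the left side of (1) and the mean of $|B-\bar B_j|$ on the cell. The error in the objective is at most $Z\|a-\bar a\|_1$. These bounds give the tolerances. □

## 4. Analytic Bound on the Loss of Affine Policies

Throughout this section we work with (P), and $|\cdot|$ is the Euclidean norm. Put

$$
r_d=1+\sqrt{32\log(72d^5)},\qquad R_d=2\sqrt d+1+16\sqrt d\,r_d .
$$

We define

$$
\gamma_d=\begin{cases}\sqrt{\pi d/2}&\text{under full observation},\\ 2R_d^2&\text{otherwise},\end{cases}\qquad\qquad \kappa_d=(4d+1)\gamma_d .
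$$

Thus $\kappa_d$ is $O(d^{3/2})$ in the first case and $O(d^2\log 2d)$ in the second. The constants have not been optimized.

The first two lemmas convert a quadratic bound into a bound on absolute row sums.

**Lemma 1.** *Let $m_{ts}\ge0$ for $1\le s\le t\le N$, with $m_{tt}\le1$. Suppose that, for each $l<N$, there are vectors $\alpha,\beta\ge0$ with $|\alpha|^2,|\beta|^2\le D$ such that $m_{ts}\le\alpha_s\beta_t$ whenever $s\le l<t$. Then, for all $f,g\ge0$,*

$$
\sum_{s\le t}g_tm_{ts}f_s\le(2D+1)|f||g| .
$$

**Proof.** We may assume that $f$ and $g$ are unit vectors with positive entries. The diagonal contributes at most $1$. Put $\bar f_s=\sum_{j\le s}f_j^2$ and $\bar g_t=\sum_{j\le t}g_j^2$. For $s<t$, let

$$
\varphi=\frac{m_{ts}}{f_sg_t}\quad\text{on }(\bar f_{s-1},\bar f_s)\times(\bar g_{t-1},\bar g_t),
$$

and let $\varphi=0$ elsewhere. The off-diagonal sum equals $\iint\varphi(v,w)\,dv\,dw$.

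Let $c_l=\bar f_{l-1}+\bar g_l$. On all these rectangles we have $c_1<v+w<c_N$. If $c_l\le c\le c_{l+1}$, the line $v+w=c$ meets only rectangles with $s\le l<t$. Indeed, $s>l$ gives $v+w>c_{l+1}$, and $t\le l$ gives $v+w<c_l$. The Cauchy–Schwarz inequality therefore gives

$$
\int\varphi(v,c-v)\,dv\le|\alpha||\beta|\le D .
$$

Integrating over $c$, whose range has length at most $2$, proves the claim. □

**Lemma 2.** *Let $X\in\mathcal L$, and let $\omega_i,\nu_s>0$ satisfy $\sum_i\omega_i=1$ and*

$$
\sum_i(X\xi)_i^2/\omega_i<\sum_s\nu_s\xi_s^2\quad\text{for all }\xi\ne0 .
$$

*Then some $X'\in\mathcal L$ satisfies $\sum_{i,s}|X'_{is}|\le(4d+1)(\sum_s\nu_s)^{1/2}$.*

**Proof.** Write $X=PU+S$ and $\|y_t\|^2=\sum_{i\in t}y_i^2/\omega_i$. On histories $\zeta\in\mathbb R^k$, the form

$$
Q_k(\zeta)=\sum_{s\le k}\nu_s\zeta_s^2-\sum_{t\le k}\|(X\zeta)_t\|^2
$$

is positive definite. We use it as the inner product on $\mathbb R^k$, and regard $\mathcal N_k$ as a subspace of $\mathbb R^k$.

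Let $\Psi_k\zeta=\Phi_kx_k+G_ku_k$ be the vector produced by $\zeta$ under $U$. Put $E_k=(\ker\Psi_k)^\perp$. Let $\pi_k$ be the orthogonal projection onto $\mathcal N_k$, and let $\Pi_k$ be the orthogonal projection onto

$$
\mathcal H_k=\pi_kE_k\oplus(I-\pi_k)E_k .
$$

Then $\dim\mathcal H_k\le2d$. Since $E_k\subseteq\mathcal H_k$, we have $\Psi_k\Pi_k=\Psi_k$. Since $\mathcal H_k$ is invariant under $\pi_k$, the two projections commute, and so $\Pi_k\mathcal N_k\subseteq\mathcal N_k$.

Starting from the empty history, define a linear rule $U'$ by

$$
\hat\zeta^k=(\zeta^{k-1},\xi_k),\qquad u_k=U_k\hat\zeta^k,\qquad \zeta^k=\Pi_k\hat\zeta^k .
$$

Let $X'=PU'+S$. By induction, the actual value of $\Phi_kx_k+G_ku_k$ is $\Psi_k\zeta^k$. Hence $(X'\xi)_k=(X\hat\zeta^k)_k$, and

$$
Q_k(\zeta^k)+\|(X'\xi)_k\|^2\le Q_{k-1}(\zeta^{k-1})+\nu_k\xi_k^2 . \tag{2}
$$

We check that $U'$ is a policy. Suppose that $o_1=\dots=o_k=0$ along $\xi$, and assume inductively that $\hat\zeta^j\in\mathcal N_j$ for $j<k$. Then $\zeta^{k-1}\in\mathcal N_{k-1}$. All earlier decisions vanish, both along $\xi$ under $U'$ and along $\zeta^{k-1}$ under $U$. The two histories therefore have the same value of $\Phi_{k-1}s_{k-1}$, so $\hat\zeta^k$ also produces $o_k=0$. Thus $\hat\zeta^k\in\mathcal N_k$ and $u_k=0$.

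Let $m_{ts}$ be $\|(X'\xi)_t\|$ when $\xi_s=\nu_s^{-1/2}$ and all other disturbances vanish. By (2), $m_{tt}\le1$, and for each $l$ the following maps are contractions in the weighted norms:

- the map $(\xi_1,\dots,\xi_l)\mapsto\zeta^l\in\mathcal H_l$;
- the map from $\zeta^l\in\mathcal H_l$ to the outputs after stage $l$, when the later disturbances vanish.

Each has squared Hilbert–Schmidt norm at most $2d$. The norms of the columns of the first map and of the stage blocks of the second satisfy the hypothesis of Lemma 1 with $D=2d$. Finally,

$$
\sum_{i\in t}|X'_{is}|\le\Big(\sum_{i\in t}\omega_i\Big)^{1/2}m_{ts}\,\nu_s^{1/2},
$$

and Lemma 1 gives the result. □

The next two lemmas construct a bounded substitute for Gaussian noise.

**Lemma 3.** *Let $L_2,\dots,L_N$ be contractions of $\mathbb R^d$, and put $L_{t,s}=L_t\cdots L_{s+1}$ and $L_{s,s}=I$. There are finitely many unit vectors $v_a$, with starting times $k_a$, such that the vectors $v_a(k)=L_{k,k_a}v_a$ have the following properties for every $k$.*

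(i) *Every unit vector can be written as $\sum_{k_a\le k}\lambda_av_a(k)$ with $\sum_a|\lambda_a|\le4\sqrt d$.*

(ii) *$\sum_{k_a\le k}|v_a(k)|^2\le9d^5$.*

**Proof.** Let $\alpha=1-1/(8d)$. We construct nested partitions of $\{1,\dots,N\}$ into windows of levels $\ell=0,\dots,d$. We also construct subspaces $H^\ell_k$ of dimension $d-\ell$ such that $L_kH^\ell_{k-1}\subseteq H^\ell_k$ within each window of level $\ell$. Level $0$ has one window, and $H_k^0=\mathbb R^d$.

Split each window of level $\ell-1$, from left to right, into maximal intervals $[s,t]$ on which

$$
\sigma:=\big\|L_{t,s}|_{H^{\ell-1}_s}\big\|>\alpha .
$$

These are the windows of level $\ell$. For each of them, choose unit vectors $v\in H_s^{\ell-1}$ and $v'$ with $L_{t,s}v=\sigma v'$. Add $v$ to the family, with starting time $s$.

For $s\le k\le t$, let $p_k$ be the orthogonal projection of $L_{t,k}^\top v'$ onto $H_k^{\ell-1}$. Then

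$$
|p_k|\le1,\qquad \langle p_k,v(k)\rangle=\sigma,\qquad p_s=\sigma v,\qquad p_t=v' .
$$

The subspaces $H_k^\ell=H_k^{\ell-1}\cap p_k^\perp$ have the required dimension and invariance.

To prove part (i), write $u\in H_k^{\ell-1}$ as $u=\lambda v(k)+u'$, where $\lambda=\langle p_k,u\rangle/\sigma$ and $u'\in H_k^\ell$. Since $|p_k-v(k)|^2\le2(1-\alpha)$ and $\sigma\ge3/4$, we have

$$
|u'|^2\le|u|^2-\tfrac12\lambda^2+2|\lambda||u|\sqrt{2(1-\alpha)}\le(1+1/d)|u|^2-\tfrac14\lambda^2 .
$$

Iterating over the $d$ levels represents a unit vector by $d$ coefficients with $\sum\lambda_a^2\le4e$. This proves part (i).

To prove part (ii), fix $k$ and a unit vector $q$. For $j\le k$, let $q_j=L_{k,j}^\top q$, and let $q_j^\ell$ be its projection onto $H_j^\ell$. The number $|q_j^\ell|$ is nondecreasing in $j$ within each window of level $\ell$. Summing over the windows $[s,t]$ of level $\ell$ with $s\le k$, define

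$$
\Gamma_\ell=\sum\big(|q^\ell_{\min(t,k)}|^2-|q_s^\ell|^2\big),\qquad E_\ell=\sum|q_s^{\ell-1}|^2,\qquad E_0=1 .
$$

For a window with $t\le k$, we have

$$
|q_s^{\ell-1}|^2=|q_s^\ell|^2+\langle q_s,v\rangle^2,\qquad |q_t^{\ell-1}|^2=|q_t^\ell|^2+\langle q_t,v'\rangle^2,\qquad \langle q_s,v\rangle=\sigma\langle q_t,v'\rangle .
$$

Its contribution to $\Gamma_\ell$ is therefore at most $|q_t^{\ell-1}|^2-|q_s^{\ell-1}|^2$. At most one window has $s\le k<t$, and it contributes at most $1$. Hence $\Gamma_\ell\le\Gamma_{\ell-1}+1$, which gives $\Gamma_\ell\le\ell+1$.

Next consider $E_\ell$. The windows that come first in their parent window contribute at most $E_{\ell-1}$ in total. For any other window, let $s^-$ be the start of its predecessor. Maximality gives $|q_{s^-}^{\ell-1}|\le\alpha|q_s^{\ell-1}|$, and hence

$$
|q_s^{\ell-1}|^2\le8d\big(|q_s^{\ell-1}|^2-|q_{s^-}^{\ell-1}|^2\big).
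$$

These differences telescope, so $E_\ell\le E_{\ell-1}+8d\,\Gamma_{\ell-1}$. Thus $E_\ell\le9d^3$ for every $\ell$, and

$$
\sum_{k_a\le k}\langle q,v_a(k)\rangle^2\le\sum_{\ell=1}^dE_\ell\le9d^4 .
$$

Summing over an orthonormal basis of vectors $q$ proves part (ii). □

**Lemma 4.** *Let the indices $\tau=1,2,\dots$ range over a finite set and have nondecreasing times $t(\tau)\in\{1,\dots,N+1\}$. Let $T_k,T_k'$ be contractions of $\mathbb R^d$. Suppose that the vectors $\theta_k^\tau,\psi_k^\tau\in\mathbb R^d$, for $1\le k\le N$, satisfy*

$$
\begin{aligned}
&\theta_k^\tau=0\ \text{ for }k<t(\tau),&&\theta_{k+1}^\tau=T_k\theta_k^\tau\ \text{ for }t(\tau)\le k<N,\\
&\psi_k^\tau=0\ \text{ for }k\ge t(\tau),&&\psi_{k-1}^\tau=T'_k\psi_k^\tau\ \text{ for }1<k<t(\tau),
\end{aligned}
$$

*and $\sum_\tau\theta_k^\tau\theta_k^{\tau\top}=\sum_\tau\psi_k^\tau\psi_k^{\tau\top}=I$ for every $k$. Then there are martingale differences $m_\tau\in\{-1,0,1\}$ with $\mathbb Em_\tau^2\ge1/2$ such that, surely,*

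$$
\Big|\sum_\tau m_\tau\theta_k^\tau\Big|+\Big|\sum_\tau m_\tau\psi_k^\tau\Big|\le R_d\quad\text{for every }k .
$$

**Proof.** Apply Lemma 3 with $L_k=T_k'^\top$, and put

$$
g_{a\tau}=\langle v_a,\psi^\tau_{k_a}\rangle,\qquad \varrho_a(\tau)=\sum_{\sigma\ge\tau}g_{a\sigma}^2\le1,\qquad S_a(\tau)=\sum_{\sigma\le\tau}g_{a\sigma}m_\sigma .
$$

If $k_a\le k<t(\tau)$, then $g_{a\tau}=\langle v_a(k),\psi_k^\tau\rangle$. Now fix $\tau$ and take $k=t(\tau)-1$. Whenever $g_{a\tau}\ne0$, we have $k_a\le k$ and $\varrho_a(\tau)\le|v_a(k)|^2$. Therefore,

$$
\sum_{a:\,g_{a\tau}\ne0}\varrho_a(\tau)\le9d^5 . \tag{3}
$$

Define the $m_\tau$ successively. Set $m_\tau=0$ if either of the following events occurs.

- (A) $t(\tau)\le N$ and $\big|\sum_{\sigma<\tau}m_\sigma\theta^\sigma_{t(\tau)}\big|>2\sqrt d$.
- (B) Some $a$ with $g_{a\tau}\ne0$ has $|S_a(\tau-1)|+|g_{a\tau}|>r_d\big(2-\varrho_a(\tau)^{1/4}\big)$.

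Otherwise, let $m_\tau$ be an independent fair sign. Both events depend only on earlier variables, so the $m_\tau$ are martingale differences.

Since $|\theta_k^\tau|\le1$ and the $T_k$ are contractions, rule (A) keeps every partial sum of $\sum_\tau m_\tau\theta_k^\tau$ at norm at most $2\sqrt d+1$. Since $\varrho_a$ is nonincreasing, rule (B) gives

$$
|S_a(\tau)|\le r_d\big(2-\varrho_a(\tau)^{1/4}\big)\le2r_d\quad\text{for all }a,\tau. \tag{4}
$$

For $k_a\le k$, the number $\langle v_a(k),\sum_\tau m_\tau\psi_k^\tau\rangle$ is a difference of two values of $S_a$. Its absolute value is thus at most $4r_d$. Part (i) of Lemma 3 gives $|\sum_\tau m_\tau\psi_k^\tau|\le16\sqrt d\,r_d$, which proves the asserted bound.

It remains to estimate the probabilities. The sum in (A) has mean square at most $d$, so (A) has probability at most $1/4$.

For (B), fix $a$ with $g_{a\tau}\ne0$, and write $\varrho=\varrho_a(\tau)$. Let $\sigma_0$ be the last index with $\varrho_a(\sigma_0)\ge16\varrho$, or $0$ if there is none. By (4), $|S_a(\sigma_0)|\le r_d(2-2\varrho^{1/4})$. Also $|g_{a\tau}|\le\varrho^{1/4}$. Hence $a$ can cause (B) only if

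$$
|S_a(\tau-1)-S_a(\sigma_0)|>(r_d-1)\varrho^{1/4}.
$$

The squared coefficients in this increment sum to less than $16\varrho$. Put $\lambda=(r_d-1)^2/32=\log(72d^5)$, so that $\lambda\ge2$. Azuma's inequality bounds the probability by

$$
2\exp(-\lambda/\sqrt\varrho)\le2e^{-\lambda}\varrho .
$$

By (3), event (B) has probability at most $18d^5e^{-\lambda}=1/4$. Therefore $\mathbb Em_\tau^2\ge1/2$. □

**Proposition 2.** *Suppose that some policy satisfies $\|Pu(\xi)+S\xi\|_1\le M$ on $[-1,1]^N$. Then, for every positive definite matrix $\Sigma$ with unit diagonal,*

$$
\gamma:=\min_{X\in\mathcal L}\sum_i(X\Sigma X^\top)_{ii}^{1/2}\le\gamma_dM .
$$

**Proof.** We first take the dual of this minimum. Choose a basis $\xi^\tau$ of $\mathbb R^N$ that is orthonormal for $\Sigma^{-1}$ and adapted to $\mathcal N_1\supseteq\dots\supseteq\mathcal N_N$. Thus $\Sigma=\sum_\tau\xi^\tau\xi^{\tau\top}$, and there are times $t(\tau)\in\{1,\dots,N+1\}$ with

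$$
\mathcal N_k=\operatorname{span}\{\xi^\tau:t(\tau)>k\}.
$$

A linear policy is an arbitrary choice of vectors $u^\tau=U\xi^\tau$ with $u_k^\tau=0$ for $k<t(\tau)$. Moreover, $(X\Sigma X^\top)_{ii}=\sum_\tau(Pu^\tau+S\xi^\tau)_i^2$. The Hahn–Banach theorem gives vectors $\eta^\tau$ such that

$$
\sum_\tau(\eta_i^\tau)^2\le1\ \text{ for all }i,\qquad(P^\top\eta^\tau)_k=0\ \text{ for }k\ge t(\tau),\qquad\gamma=\sum_\tau\langle\eta^\tau,S\xi^\tau\rangle .
$$

Associate with $\eta$ the adjoint state defined by $p_{N+1}=0$ and the first equation in (5) below. Then $(P^\top\eta)_k=D_k^\top\eta_k+G_k^\top p_{k+1}$. Thus, for $k\ge t(\tau)$, the vectors indexed by $\tau$ satisfy

$$
p_k=C_k^\top\eta_k+\Phi_k^\top p_{k+1},\qquad D_k^\top\eta_k+G_k^\top p_{k+1}=0 . \tag{5}
$$

For $k<t(\tau)$, with $s_0=0$ and $\Phi_0=0$, they satisfy

$$
s_k=\Phi_{k-1}s_{k-1}+e_k\xi_k,\qquad O_ks_k+h_k\xi_k=0 . \tag{6}
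$$

For any $\eta$, $\xi$ and $t$, summation by parts gives

$$
\langle\eta,S\xi\rangle=\sum_{k\ge t}\langle p_k,e_k\rangle\xi_k+\sum_{k<t}\langle\eta_k,C_ks_k\rangle+\langle p_t,\Phi_{t-1}s_{t-1}\rangle . \tag{7}
$$

Let $W_k$ have columns $p_k^\tau$ for $t(\tau)\le k$, and zero columns otherwise. Let $W_k'$ have columns $s_k^\tau$ for $t(\tau)>k$, and zero columns otherwise. Put

$$
F_k=(W_kW_k^\top)^{1/2},\qquad F'_k=(W_k'W_k'^\top)^{1/2}.
$$

For $i\in k$, let $c_i^\top$ be the corresponding row of $C_k$. By (7) and the Cauchy–Schwarz inequality,

$$
\gamma\le\gamma^*:=\sum_k|F_ke_k|+\sum_k\sum_{i\in k}|F_k'c_i|+\sum_\tau\big|\langle p^\tau_{t(\tau)},\Phi_{t(\tau)-1}s^\tau_{t(\tau)-1}\rangle\big| . \tag{8}
$$

Next we compress these vectors to dimension $d$. Let $V_k=F_k^+W_k$, where $+$ denotes the pseudoinverse. Then $V_k$ is a contraction, $W_k=F_kV_k$, and $W_kV_k^\top=F_k$. Put

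$$
T_k=V_{k+1}V_k^\top,\qquad K_k=[\eta_k^\tau]_\tau\,V_k^\top .
$$

The rows of $K_k$ have norm at most $1$. For any $\theta\in\mathbb R^d$, the vector $V_k^\top\theta$ is supported on the indices with $t(\tau)\le k$. Using it as a vector of coefficients shows that

$$
(p_k,\eta_k,p_{k+1})=(F_k\theta,\ K_k\theta,\ F_{k+1}T_k\theta)\quad\text{satisfies (5)}. \tag{9}
$$

Let $\theta^\tau$ be column $\tau$ of $V_{t(\tau)}$, so that $F_{t(\tau)}\theta^\tau=p^\tau_{t(\tau)}$. With $T_0=0$, we have

$$
T_{k-1}T_{k-1}^\top+\sum_{t(\tau)=k}\theta^\tau\theta^{\tau\top}\preceq V_kV_k^\top\preceq I . \tag{10}
$$

The same construction applies in reverse time. Put $V'_k=F_k'^+W_k'$, $T_k'=V'_{k-1}V_k'^\top$ and $K'_k=[\xi_k^\tau]_\tau V_k'^\top$. Let $\psi^\tau$ be column $\tau$ of $V'_{t(\tau)-1}$. Then $|K_k'|\le1$, $F'_{t(\tau)-1}\psi^\tau=s^\tau_{t(\tau)-1}$, and

$$
(s_k,\xi_k,s_{k-1})=(F'_k\psi,\ K'_k\psi,\ F'_{k-1}T'_k\psi)\quad\text{satisfies (6)}. \tag{11}
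$$

With $T'_{N+1}=0$, we also have

$$
T'_{k+1}T_{k+1}'^\top+\sum_{t(\tau)=k+1}\psi^\tau\psi^{\tau\top}\preceq I . \tag{12}
$$

We now consider the two cases.

*Full observation.* Here $W_k'=0$, and only the first sum in (8) remains. The contraction $T_k$ is the mean of a random orthogonal matrix $\Omega_k$: replace its singular values by random signs with those means. Take the $\Omega_k$ to be independent, and take $\theta_1$ uniform on the unit sphere and independent of them. Put

$$
\theta_{k+1}=\Omega_k\theta_k,\qquad\xi_k=\operatorname{sign}\langle F_k\theta_k,e_k\rangle,\qquad\eta_k=K_k\theta_k .
$$

Every $\theta_k$ is uniform on the sphere, and $\|\eta\|_\infty\le1$. Let $y=Pu(\xi)+S\xi$. The triple $(\theta_k,x_k,u_k)$ is independent of $\Omega_k$. Hence (9) gives

$$
\mathbb E\langle\eta_k,y_k\rangle=\mathbb E\langle F_k\theta_k,x_k\rangle-\mathbb E\langle F_{k+1}\theta_{k+1},\Phi_kx_k+G_ku_k\rangle .
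$$

Summing over $k$ and using $F_{N+1}=0$, we obtain

$$
M\ge\sum_k\mathbb E|\langle\theta_k,F_ke_k\rangle|\ge\sqrt{2/(\pi d)}\;\gamma^* .
$$

The last step follows by writing a standard Gaussian vector as its length, whose mean is at most $\sqrt d$, times a uniform unit vector.

*General observation.* Add finitely many indices $\tau$, each having either $\theta^\tau=0$ or $\psi^\tau=0$, so that the left sides of (10) and (12) equal $I$ for $1\le k\le N$. The matrices $F_k,F_k',T_k,T_k',K_k,K_k'$ are kept fixed. Order the indices by time, and change the signs of the $\theta^\tau$ so that

$$
\langle F_{t(\tau)}\theta^\tau,\Phi_{t(\tau)-1}F'_{t(\tau)-1}\psi^\tau\rangle\ge0 .
$$

Propagate $\theta^\tau$ forward from time $t(\tau)$ by the $T_k$. Propagate $\psi^\tau$ backward from time $t(\tau)-1$ by the $T'_k$. Extended by zero, these vectors satisfy the hypotheses of Lemma 4.

Let $\alpha_k$ and $\beta_i$ be unit vectors in the directions of $F_ke_k$ and $F_k'c_i$, chosen arbitrarily when these vanish. Define

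$$
\tilde\xi_k^\tau=K_k'\psi_k^\tau+\langle\alpha_k,\theta_k^\tau\rangle,\qquad\tilde\eta_i^\tau=(K_k\theta_k^\tau)_i+\langle\beta_i,\psi_k^\tau\rangle\quad(i\in k).
$$

By (11) and $F'_0=0$, the disturbance $\tilde\xi^\tau$ has state $F_k'\psi_k^\tau$ for $k<t(\tau)$, and it lies in $\mathcal N_k$ for those $k$. By (9) and $F_{N+1}=0$, the vector $\tilde\eta^\tau$ has adjoint state $F_k\theta_k^\tau$ for $k\ge t(\tau)$, and $(P^\top\tilde\eta^\tau)_k=0$ for those $k$. Formula (7) now gives

$$
\begin{aligned}
\langle\tilde\eta^\tau,S\tilde\xi^\tau\rangle={}&\sum_k|F_ke_k|\langle\alpha_k,\theta_k^\tau\rangle^2+\sum_k\sum_{i\in k}|F_k'c_i|\langle\beta_i,\psi_k^\tau\rangle^2\\
&+\langle F_{t(\tau)}\theta^\tau,\Phi_{t(\tau)-1}F'_{t(\tau)-1}\psi^\tau\rangle .
\end{aligned}
$$

These numbers are nonnegative, and their sum over $\tau$ is $\gamma^*$.

Take $m_\tau$ from Lemma 4, and put

$$
\xi=R_d^{-1}\sum_\tau m_\tau\tilde\xi^\tau,\qquad\eta=R_d^{-1}\sum_\tau m_\tau\tilde\eta^\tau .
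$$

Both vectors surely have all entries in $[-1,1]$. The decision $u_k(\xi)$ depends only on the $m_\sigma$ with $t(\sigma)\le k$. Thus $\mathbb E[m_\tau u_k]=0$ when $k<t(\tau)$, while $(P^\top\tilde\eta^\tau)_k=0$ when $k\ge t(\tau)$. It follows that $\mathbb E\langle\eta,Pu(\xi)\rangle=0$. Since martingale differences are orthogonal,

$$
M\ge\mathbb E\langle\eta,S\xi\rangle=R_d^{-2}\sum_\tau\mathbb Em_\tau^2\,\langle\tilde\eta^\tau,S\tilde\xi^\tau\rangle\ge\frac{\gamma^*}{2R_d^2}.
$$

In both cases $\xi$ takes finitely many values, so no measurability of the policy is needed. □

**Proposition 3.** *Under the hypothesis of Proposition 2, $\inf_{X\in\mathcal L}\sum_{i,s}|X_{is}|\le\kappa_dM$.*

**Proof.** Consider

$$
\mathcal J(X,\omega;\Sigma)=\sum_i(X\Sigma X^\top)_{ii}/\omega_i .
$$

Here $X\in\mathcal L$, $\omega$ is a positive probability vector, and $\Sigma$ ranges over the compact convex set of positive semidefinite matrices with unit diagonal. The function $\mathcal J$ is continuous, jointly convex in $(X,\omega)$, and linear in $\Sigma$.

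Its infimum over $\omega$ is $\big(\sum_i(X\Sigma X^\top)_{ii}^{1/2}\big)^2$. Proposition 2 therefore gives $\inf_{X,\omega}\mathcal J\le\gamma_d^2M^2$. For singular $\Sigma$, this follows by applying the proposition to $(\Sigma+\epsilon I)/(1+\epsilon)$ and letting $\epsilon\to0$.

By the minimax theorem [20], for each $\epsilon>0$ there is a pair $(X,\omega)$ such that $A=X^\top\operatorname{diag}(1/\omega)X$ satisfies

$$
\max_\Sigma\operatorname{tr}(A\Sigma)<\gamma_d^2M^2+\epsilon .
$$

This semidefinite program is strictly feasible at $\Sigma=I$. Its dual gives $\nu$ with $\operatorname{diag}(\nu)\succ A$ and $\sum_s\nu_s<\gamma_d^2M^2+\epsilon$. Apply Lemma 2 and let $\epsilon\to0$. □

**Theorem 1.** *If a multistage problem (P) of dimension $d$ has a feasible policy at radius $\rho$, then it has a feasible affine policy at radius $\rho/\kappa_d$.*

**Proof.** By scaling, we may assume that $\rho=1$. Let $\mathcal Y$ be the set of nonnegative vectors of the form $b+P\bar u$. It is nonempty, since the policy is feasible at $\xi=0$. Consider the polyhedron

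$$
\mathcal S=\Big\{r-\kappa_d\bar y:\ \bar y\in\mathcal Y,\ r_i\ge\sum_s|X_{is}|\text{ for all }i\text{ and some }X\in\mathcal L\Big\}.
$$

If $0\in\mathcal S$, the corresponding policy $\bar u+U\xi$ is feasible at radius $1/\kappa_d$.

Suppose that $0\notin\mathcal S$. Strict separation gives $\mu$ with $\inf\mu^\top\mathcal S>0$. Since $\mathcal S$ is closed under increasing coordinates, $\mu\ge0$. Hence $M=\sup\mu^\top\mathcal Y$ is finite, and

$$
\inf_{X\in\mathcal L}\sum_{i,s}\mu_i|X_{is}|>\kappa_dM . \tag{13}
$$

Let $u$ be the given policy, and let $y(\xi)\ge0$ be its slack. The odd part $u^\circ(\xi)=\frac12(u(\xi)-u(-\xi))$ is again a policy. Coordinatewise,

$$
\pm\big(Pu^\circ(\xi)+S\xi\big)=\pm\tfrac12\big(y(\xi)-y(-\xi)\big)\le\tfrac12\big(y(\xi)+y(-\xi)\big),
$$

and the vector on the right belongs to $\mathcal Y$. After row $i$ is multiplied by $\mu_i$, the policy $u^\circ$ therefore satisfies the hypothesis of Proposition 3 with this $M$. This contradicts (13). □

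## 5. Convergence of Approximate Policies

The factor in Theorem 1 is the same for all partitions, so we can pass to the limit.

**Theorem 2.** *Consider (RCLP) with the data of Section 2 and with information (F) or (M). Suppose that a policy in the sense of Definition 1 guarantees $v$ at radius $\rho$. Then an affine policy with the same information guarantees $v$ at radius $\rho/\kappa_{d+1}$. Here*

$$
\kappa_{d+1}=O(d^{3/2})\ \text{ in case (F)},\qquad\kappa_{d+1}=O(d^2\log2d)\ \text{ in case (M)},
$$

*with absolute constants.*

**Proof.** Write $\kappa=\kappa_{d+1}$. Proposition 1 and Theorem 1 give a feasible affine policy for each $(\mathrm P_n)$ at radius $\rho/\kappa$.

We first associate a step function $\xi^{(n)}$ with each disturbance $\xi$. In case (F), take the function $\bar\xi^{(n)}$ of cell averages. In case (M), the readings must be preserved exactly. Let

$$
J\xi=\Big(\int_0^{t_l}H\xi\,ds\Big)_{l\le L}.
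$$

Then $J\bar\xi^{(n)}\to J\xi$ uniformly on bounded sets. The range of $J$ is finite-dimensional, so it is attained by the step functions of some fixed partition. Choose a linear right inverse $J^+$ with values in those step functions. For large $n$, put

$$
\xi^{(n)}=\bar\xi^{(n)}+J^+J(\xi-\bar\xi^{(n)}).
$$

Then $J\xi^{(n)}=J\xi$. In both cases $\xi^{(n)}$ is linear in $\xi$, and

$$
\|\xi^{(n)}-\bar\xi^{(n)}\|_\infty\le\lambda_n\|\xi\|_\infty\quad\text{with }\lambda_n\to0 .
$$

Given a scenario of radius $\rho/\kappa$, apply the affine policy of $(\mathrm P_n)$ to $(\xi^{(n)},\xi')/(1+\lambda_n)$. This produces a step plan

$$
z_n=z_n^0+\Lambda_n(\xi,\xi'),\qquad0\le z_n\le Z .
$$

In particular, the $z_n^0$ and the linear operators $\Lambda_n$ are uniformly bounded. By (1), the $L^1$ convergence of the averaged data, and the choice of tolerances,

$$
\big\|(Bz_n-c-Cx_n)_+\big\|_1\to0,\qquad\liminf_n\int_0^Ta^\top z_n\,dt\ge v . \tag{14}
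$$

Here $x_n$ is the actual state produced by $z_n$ and $\xi$.

Fix a free ultrafilter on the integers. Along it, take the weak* limits of $z_n^0$ and of $\Lambda_n(\xi,\xi')$ for each $(\xi,\xi')$. They define an affine map $z=z^0+\Lambda(\xi,\xi')$ with $0\le z\le Z$ at radius $\rho/\kappa$. The objective is weak* continuous in $z$. So is each constraint after integration against a bounded nonnegative function. Thus (14) shows that $z$ is feasible and has value at least $v$.

Finally, suppose that the observations of $(\xi,\xi')$ vanish on $[0,t)$. In case (M), $\Lambda_n(\xi,\xi')$ vanishes on $[0,t]$, because the readings were preserved up to scaling. In case (F), it vanishes on all cells contained in $[0,t]$. In both cases the limit vanishes a.e. on $[0,t]$. Hence $z$ is a policy. □

## 6. Computational Procedure and Example

Consider a multistage problem (P) that is feasible for $\xi=0$, such as $(\mathrm P_n)$. The best affine policy is found by the standard reformulation of [8,9].

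- **Step 1.** Form $P$, $S$, and the matrix $W$ with $o=W\xi$.
- **Step 2.** Maximize $\rho\ge0$ over $\bar u$ and block lower triangular matrices $Y$, subject to
$$
(b+P\bar u)_i\ge\sum_s|(PYW+\rho S)_{is}|\quad\text{for all }i .
$$
Denote the optimal value of this linear program by $\rho_{\rm aff}$.
- **Step 3.** For a feasible solution with $\rho>0$, use the policy $u=\bar u+\rho^{-1}Yo$.

Let $\rho_{\rm adj}$ be the supremum of the radii tolerated by arbitrary policies. Theorem 1 gives

$$
\rho_{\rm aff}\le\rho_{\rm adj}\le\kappa_d\,\rho_{\rm aff}.
$$

For rational data, one linear program of polynomial size therefore approximates $\rho_{\rm adj}$ within the factor $\kappa_d$. No nonlinear policy and no set-valued state estimate has to be computed.

The following example shows that the factor must grow with $d$.

**Proposition 4.** *For every $d$, there is an instance of (RCLP) with $p=2$ and $q=m=1$ in which a policy guarantees $-1$ at radius $1$, but no affine policy guarantees $-1$ at any radius greater than $1/d$. This holds for (F), and for (M) with $d$ exact readings.*

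**Proof.** Let $T=2d+1$ and $B=c=0$, and let $\mathbf e_j$ be the $j$th coordinate vector. The remaining data vanish except as follows.

- On $[j-1,j)$, for $j=1,\dots,d$, let $H=\mathbf e_j$.
- On $[d,d+1)$, let $a=-1$ and $G(t)=-\sigma(t)$, where $\sigma(t)$ spends equal time at each point of $\{-1,1\}^d$.
- On $[d+j,d+j+1)$, for $j=1,\dots,d$, let the rows of $C$ be $\pm\mathbf e_j^\top$.

In case (M), the planner reads $y=x(d)$ at time $d$. The constraints state that $z\ge0$ and $\int_d^{d+1}\sigma z\,dt=y$.

For $y\in[-1,1]^d$, take $z(t)=\prod_j(1+\sigma_j(t)y_j)$ on $[d,d+1)$, and $z=0$ elsewhere. This plan is feasible and has value $-1$.

Now let an affine policy guarantee $-1$ at radius $\rho$. Restrict it to the disturbances that equal $y_j$ on $[j-1,j)$ and vanish after time $d$. On $[d,d+1)$ it has the form $z(t)=z^0(t)+\ell(t)^\top y$. Nonnegativity gives $z^0\ge\rho\|\ell\|_1$ a.e. The objective at $y=0$ gives $\int z^0\le1$, and the equality constraint gives $\int\sigma\ell^\top=I$. Taking the trace,

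$$
d=\int\sigma^\top\ell\,dt\le\int\|\ell\|_1\,dt\le1/\rho .\qquad\square
$$

In particular, for general kernels there is no bound in terms of $p$, $q$ and $m$ alone.

## 7. Conclusions

For robust continuous-time linear programs with a separable kernel and additive interval disturbances, affine policies match every uniformly bounded nonanticipative policy after the uncertainty is shrunk by a polynomial in the state dimension. This holds for arbitrary linear constraints, and it remains true when the planner has only finitely many noisy partial measurements.

The exact order of the factor is not determined here. It lies between $d$ and $O(d^{3/2})$ under full observation, and between $d$ and $O(d^2\log2d)$ under partial observation. Uncertain matrices are covered in the pointwise sense of Remark 1. An uncertain coefficient that multiplies an adjustable decision inside the state equation is not covered.
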